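\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\mathcal M}
\newcommand{\Lan}{\mathcal L}
\newcommand{\C}{\mathcal C}
\newcommand{\at}{\mathit{At}}
\newcommand{\fw}[1]{[\boldsymbol{\ddagger}#1]}
\newcommand{\ax}[1]{\textup{(#1)}}

\begin{document}

\title{Completeness for uniform forgetting\\ by a single induction on formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Fern\'andez-Duque, Nepomuceno-Fern\'andez, Sarri\'on-Morrillo, Soler-Toscano and Vel\'azquez-Quesada: their axioms for a single agent who uniformly forgets whether a propositional formula holds are sound and complete over each of the logics $K$, $T$, $K4$, $K5$, $S4$ and $S5$. The original proof relies on the completeness of action model logic.

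We work instead with models whose worlds are labelled by maximal consistent sets, and observe that forgetting turns a labelled model into a labelled model. This observation needs no induction, and with it the ordinary truth lemma of modal logic extends to the forgetting operators. The proof uses no action models, translations, complexity measures or bisimulations, and it yields strong completeness over the same six logics.
\end{abstract}

\section{Introduction}

Dynamic epistemic logic represents a change in an agent's information as an operation on Kripke models. Public announcements \cite{Plaza,GG} and more general epistemic actions \cite{BMS} have been treated in this way, and so has the forgetting of an atom \cite{Introspective}. Fern\'andez-Duque et al.\ \cite{FCP} extended the last of these to arbitrary propositional formulas. Their main result \cite[Theorem~2]{FCP} is a sound and complete axiomatization of single-agent \emph{uniform forgetting} over $K$, $T$, $K4$, $K5$, $S4$ and $S5$. They prove it by showing that forgetting agrees, up to isomorphism, with a product update, and then quoting a completeness theorem for action model logic based on \cite{DEL,WangCao}.

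Theorems of this kind are usually proved by \emph{reduction}. One shows that each formula is provably equivalent to a static one, that is, one without dynamic operators, and then appeals to the completeness of the static logic. Working from the outside calls for a composition principle and a specially designed complexity measure \cite{DEL}. Working from the inside avoids both and is the simplest earlier method known to us; see \cite{WangCao} and, for a recent formalized treatment of announcements, \cite[Section~11.2]{BP}. It takes two inductions on formulas, in addition to the one in the truth lemma for the static logic.

There are also \emph{direct} proofs. Their obstacle is that an update of the canonical model is no longer the canonical model, so the induction hypothesis of the truth lemma does not apply to it. Gerbrandy and Groeneveld \cite{GG} return to the canonical structure through a bisimulation. Wang and Cao \cite{WangCao} and Wang and Aucher \cite{WangAucher} first treat the dynamic operators as ordinary modalities and then compare this auxiliary semantics with the intended one. For arbitrary announcements, Balbiani et al.\ \cite{APAL} state the truth lemma for all finite sequences of updates of the canonical model. Balbiani and van Ditmarsch \cite{BvD}, who report an error in that argument, use a complexity measure in place of the sequences.

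\smallskip

This work removes the obstacle for uniform forgetting by asking less of the model. The truth lemma needs only that each world carry a maximal consistent set, as a \emph{label}, in agreement with the valuation and the accessibility relation. Forgetting does not preserve the property of being canonical, but it does preserve the property of being labelled. Hence the truth lemma can be proved for all labelled models at once, by one induction on subformulas.

The ingredients are known. Labelled models are a form of the Hintikka structures used in temporal logic \cite{EH}. The update that we apply to a label appears in \cite{GG,BvD}, and Lemmas~8 and~10 of \cite{BvD} are counterparts, for announcements, of the computations in Lemma~\ref{lem:update} below. A truth lemma that reaches beyond the canonical model is the idea of \cite{APAL}. Our contribution is to take the existence of a labelling as the invariant, so that there is no need to record past updates or to return to the canonical model.

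\paragraph{Layout of the paper} Section~\ref{sec:basic} fixes the terminology, and Section~\ref{sec:forget} gives the semantics and the axioms of \cite{FCP} and checks soundness. Section~\ref{sec:labels} contains the two lemmas that make up the new argument. Section~\ref{sec:compl} derives the main theorem and compares its proof with reduction. Section~\ref{sec:alt} treats some other forgetting operators.

\section{Basic definitions}\label{sec:basic}

Fix a countable non-empty set $\at$ of atoms. The primitive Boolean connectives are $\top$, $\neg$ and $\wedge$. The others are the usual abbreviations, with $\bigwedge\varnothing=\top$ and $\bigvee\varnothing=\bot$.

\begin{definition}
A \emph{model} is a triple $\M=\langle W,R,V\rangle$ with $W\neq\varnothing$, $R\subseteq W\times W$ and $V\colon\at\to\mathcal P(W)$.
\end{definition}

The logic $K$ has as axioms all instances of tautologies and of the schema $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$. Its rules are modus ponens and necessitation for $\Box$. Three further schemas are needed, each paired with a condition on $R$:
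\begin{center}
\begin{tabular}{lll}
\toprule
\ax{T} & $\Box\varphi\to\varphi$ & reflexive\\
\ax{4} & $\Box\varphi\to\Box\Box\varphi$ & transitive\\
\ax{5} & $\neg\Box\varphi\to\Box\neg\Box\varphi$ & Euclidean ($wRv$ and $wRu$ imply $vRu$)\\
\bottomrule
\end{tabular}
\end{center}
The logics $T$, $K4$ and $K5$ add the corresponding schema to $K$, while $S4$ adds \ax{T} and \ax{4}, and $S5$ adds \ax{T} and \ax{5}. From now on $\Lambda$ is any one of these six logics. A model is \emph{$\Lambda$-complying} if its relation meets the conditions paired with the schemas of $\Lambda$.

\medskip

A \emph{literal} is an atom or a negated atom, and a \emph{clause} is a finite set of literals. A clause is \emph{non-tautological} if it does not contain an atom together with its negation.

\begin{definition}
For a propositional formula $\pi$, the set $\C(\pi)$ consists of the non-tautological clauses $D$ such that $\pi\to\bigvee D$ is a tautology and no proper subset of $D$ has this property.
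\end{definition}

The only fact we need about $\C(\pi)$ is the following. It ensures that the first axiom of Definition~\ref{def:axioms} is a formula.

\begin{lemma}\label{lem:finite}
For every propositional formula $\pi$, the set $\C(\pi)$ is finite.
\end{lemma}

\begin{proof}
It suffices to show that each $D\in\C(\pi)$ uses only atoms of $\pi$. Suppose that the atom $p$ of some $\ell\in D$ does not occur in $\pi$. By minimality, some assignment makes $\pi$ true and every literal in $D\setminus\{\ell\}$ false. Since $D$ is non-tautological, $p$ does not occur in $D\setminus\{\ell\}$ either. We may therefore reset $p$ so that $\ell$ is false as well, which refutes $\pi\to\bigvee D$.
\end{proof}

\section{Uniform forgetting and its axioms}\label{sec:forget}

The definitions in this section are those of \cite{FCP}, in a more compact notation. To forget whether $\pi$, the agent adds two copies of her model. A clause of $\pi$ is made false throughout the first, and a clause of $\neg\pi$ throughout the second.

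Accordingly, let $a=(D_1,D_2)$ range over pairs of non-tautological clauses. Put $D_0:=\varnothing$, and let $i,j$ range over $I:=\{0,1,2\}$. The pairs used in forgetting whether $\pi$ form the finite, possibly empty, set
\[A(\pi):=\C(\pi)\times\C(\neg\pi).\]

\begin{definition}\label{def:update}
For a model $\M=\langle W,R,V\rangle$ and a pair $a$, the model $\M^a=\langle W\times I,R^a,V^a\rangle$ is given by
\begin{align*}
(w,i)\,R^a\,(v,j)&\quad\text{iff}\quad wRv;\\
(w,i)\in V^a(p)&\quad\text{iff}\quad \neg p\in D_i,\text{ or both }p\notin D_i\text{ and }w\in V(p).
\end{align*}
\end{definition}

\begin{definition}\label{def:language}
The language $\Lan$ is generated by
\[\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid[a,i]\varphi\mid\fw\pi\varphi,\]
where $p\in\at$ and $\pi$ is propositional. Atoms and Boolean connectives have their usual truth conditions, and
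\begin{align*}
\M,w\models\Box\varphi&\quad\text{iff}\quad \M,v\models\varphi\text{ for all $v$ with }wRv;\\
\M,w\models[a,i]\varphi&\quad\text{iff}\quad \M^a,(w,i)\models\varphi;\\
\M,w\models\fw\pi\varphi&\quad\text{iff}\quad \M^a,(w,0)\models\varphi\text{ for all }a\in A(\pi).
\end{align*}
\end{definition}

This is the full language $\Lan_{\Box\boldsymbol\ddagger\mathbb D}$ of \cite{FCP}, with no restriction on nesting. There the auxiliary modalities $[a,0]$, $[a,1]$ and $[a,2]$ are written $[D_1,D_2]$, $[\underline{D_1},D_2]$ and $[D_1,\underline{D_2}]$.

Let $p^{a,i}$ be the formula $\top$ if $\neg p\in D_i$, the formula $\bot$ if $p\in D_i$, and $p$ otherwise. The definition of $V^a$ then reads
\begin{equation}\label{eq:val}
(w,i)\in V^a(p)\quad\text{iff}\quad\M,w\models p^{a,i},
\end{equation}
and the seven atomic axioms of \cite{FCP} become the single schema \ax{At} below.

\begin{definition}\label{def:axioms}
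The system $\Lambda+\mathrm{Ax}$ consists of the schemas and rules of $\Lambda$, taken over all of $\Lan$, together with the following:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\toprule
\ax{For} & $\fw\pi\varphi\leftrightarrow\bigwedge_{a\in A(\pi)}[a,0]\varphi$\\
\ax{At} & $[a,i]p\leftrightarrow p^{a,i}$, for $p\in\at$\\
\ax{Neg} & $[a,i]\neg\varphi\leftrightarrow\neg[a,i]\varphi$\\
\ax{Con} & $[a,i](\varphi\wedge\psi)\leftrightarrow([a,i]\varphi\wedge[a,i]\psi)$\\
\ax{Box} & $[a,i]\Box\varphi\leftrightarrow\Box\bigwedge_{j\in I}[a,j]\varphi$\\
\ax{Dist} & $[a,i](\varphi\to\psi)\to([a,i]\varphi\to[a,i]\psi)$\\
\ax{Nec} & from $\varphi$ infer $[a,i]\varphi$\\
\bottomrule
\end{tabular}
\end{center}
We write $\vdash\varphi$ if $\varphi$ is a theorem of this system, and $\Sigma\vdash\varphi$ if $\vdash\bigwedge\Sigma_0\to\varphi$ for some finite $\Sigma_0\subseteq\Sigma$.
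\end{definition}

\begin{proposition}\label{prop:sound}
Every theorem of $\Lambda+\mathrm{Ax}$ is valid over the $\Lambda$-complying models.
\end{proposition}

\begin{proof}
The schemas and rules of $\Lambda$ are sound because $\Box$ and the Boolean connectives have their standard meaning. Axiom \ax{For} restates the truth condition of $\fw\pi\varphi$, and \ax{At} restates \eqref{eq:val}. Axioms \ax{Neg}, \ax{Con} and \ax{Dist} hold because $[a,i]$ moves the evaluation to a single world of a single model. Both sides of \ax{Box} say at $w$ that $\M^a,(v,j)\models\varphi$ whenever $wRv$ and $j\in I$.

Finally, $R^a$ compares first coordinates only, so it inherits each of the three relational conditions from $R$. Thus $\M^a$ is $\Lambda$-complying whenever $\M$ is, and \ax{Nec} preserves validity.
\end{proof}

\section{The effect of forgetting on labels}\label{sec:labels}

A set $\Sigma\subseteq\Lan$ is \emph{consistent} if $\Sigma\nvdash\bot$. We use two standard facts of propositional logic. First, every consistent set is contained in a maximal consistent set (Lindenbaum's lemma). Second, $\Gamma$ is maximal consistent exactly when, for all $\varphi$ and $\psi$,
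\begin{itemize}
\item[\ax{M1}] if $\vdash\varphi$, then $\varphi\in\Gamma$;
\item[\ax{M2}] $\neg\varphi\in\Gamma$ iff $\varphi\notin\Gamma$;
\item[\ax{M3}] $\varphi\wedge\psi\in\Gamma$ iff $\varphi\in\Gamma$ and $\psi\in\Gamma$.
\end{itemize}
In particular, such a set contains one side of a provable biconditional if and only if it contains the other.

\begin{definition}
A \emph{labelling} of a model $\M=\langle W,R,V\rangle$ is a function $\lambda$ that assigns a maximal consistent set to each world so that, for all $w\in W$, $p\in\at$ and $\varphi\in\Lan$,
\begin{itemize}
\item[\ax{L1}] $p\in\lambda(w)$ iff $w\in V(p)$;
\item[\ax{L2}] $\Box\varphi\in\lambda(w)$ iff $\varphi\in\lambda(v)$ for all $v$ with $wRv$.
\end{itemize}
\end{definition}

Different worlds may share a label, and a maximal consistent set need not be the label of any world. This freedom is what allows labellings to survive forgetting.

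\begin{lemma}\label{lem:update}
If $\lambda$ is a labelling of $\M$, then for every pair $a$,
\[\lambda^a(w,i):=\{\varphi\in\Lan : [a,i]\varphi\in\lambda(w)\}\]
defines a labelling of $\M^a$.
\end{lemma}

\begin{proof}
The set $\lambda^a(w,i)$ inherits \ax{M1}, \ax{M2} and \ax{M3} from $\lambda(w)$ by \ax{Nec}, \ax{Neg} and \ax{Con}, respectively.

For \ax{L1}, axiom \ax{At} shows that $p\in\lambda^a(w,i)$ iff $p^{a,i}\in\lambda(w)$. Since $p^{a,i}$ is $\top$, $\bot$ or an atom, this holds iff $\M,w\models p^{a,i}$, which by \eqref{eq:val} means that $(w,i)\in V^a(p)$.

For \ax{L2}, apply \ax{Box}, and then \ax{L2} and \ax{M3} for $\lambda$:
\begin{align*}
\Box\varphi\in\lambda^a(w,i)
&\quad\text{iff}\quad \Box\textstyle\bigwedge_{j\in I}[a,j]\varphi\in\lambda(w)\\
&\quad\text{iff}\quad [a,j]\varphi\in\lambda(v)\text{ whenever $wRv$ and $j\in I$}\\
&\quad\text{iff}\quad \varphi\in\lambda^a(v,j)\text{ whenever }(w,i)\,R^a\,(v,j).\qedhere
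\end{align*}
\end{proof}

\begin{example}
Let $\M$ consist of one reflexive world $w$ at which $p$ holds, and let $\lambda$ be a labelling of it, so that $\Box p\in\lambda(w)$. The only pair in $A(p)$ is $a=(\{p\},\{\neg p\})$. By \ax{At}, $p\notin\lambda^a(w,1)$, and so $\Box p\notin\lambda^a(w,0)$ by \ax{L2}. The world $(w,0)$ keeps the valuation of $w$, but its new label records that the agent no longer knows $p$.
\end{example}

\begin{lemma}[Truth lemma]\label{lem:truth}
For every $\varphi\in\Lan$, every model $\M$ with a labelling $\lambda$, and every world $w$ of $\M$,
\[\M,w\models\varphi\quad\text{iff}\quad\varphi\in\lambda(w).\]
\end{lemma}

\begin{proof}
We argue by structural induction on $\varphi$, for all $\M$, $\lambda$ and $w$ at once. The cases of $\top$, $\neg$ and $\wedge$ follow from \ax{M1}--\ax{M3}, and those of atoms and $\Box$ from \ax{L1} and \ax{L2}.

In the two remaining cases $\varphi$ is a dynamic operator applied to a formula $\psi$. By Lemma~\ref{lem:update}, the induction hypothesis for $\psi$ applies to each $\M^a$ with its labelling $\lambda^a$. So, for all $a$ and $i$,
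\begin{equation}\label{eq:step}
\M^a,(w,i)\models\psi\quad\text{iff}\quad[a,i]\psi\in\lambda(w).
\end{equation}
If $\varphi=[a,i]\psi$, this is the claim. If $\varphi=\fw\pi\psi$, then \eqref{eq:step} shows that $\M,w\models\varphi$ iff $[a,0]\psi\in\lambda(w)$ for all $a\in A(\pi)$. By \ax{M3} and \ax{For}, the latter holds iff $\varphi\in\lambda(w)$.
\end{proof}

\section{Completeness}\label{sec:compl}

It remains to supply one labelled model, and the textbook canonical model \cite[Chapter~4]{BdRV} will do. Its construction involves none of the forgetting axioms. We include it so that not even the completeness of $\Lambda$ is assumed.

\begin{lemma}\label{lem:canonical}
Every consistent set is contained in $\lambda(w)$ for some world $w$ and some labelling $\lambda$ of a $\Lambda$-complying model.
\end{lemma}

\begin{proof}
Let $W$ be the set of all maximal consistent sets. By Lindenbaum's lemma, one of them contains the given set. Write $\Gamma^\Box:=\{\psi:\Box\psi\in\Gamma\}$, and define
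\[\Gamma R\Delta\ \text{ iff }\ \Gamma^\Box\subseteq\Delta,\qquad V(p):=\{\Gamma\in W:p\in\Gamma\},\qquad\lambda(\Gamma):=\Gamma.\]
Condition \ax{L1} and the left-to-right half of \ax{L2} hold by definition. For the other half, let $\Box\varphi\notin\Gamma$. If $\Gamma^\Box\cup\{\neg\varphi\}$ were inconsistent, we would have $\vdash\psi_1\to(\cdots\to(\psi_n\to\varphi))$ for some $\psi_1,\dots,\psi_n\in\Gamma^\Box$ with $n\geq0$. Necessitation and distribution for $\Box$ would give $\vdash\Box\psi_1\to(\cdots\to(\Box\psi_n\to\Box\varphi))$, and hence $\Box\varphi\in\Gamma$. So this set extends to some $\Delta\in W$, and then $\Gamma R\Delta$ and $\varphi\notin\Delta$.

Each schema of $\Lambda$ yields its relational condition. With \ax{T} we have $\Gamma^\Box\subseteq\Gamma$, so $R$ is reflexive. With \ax{4}, $\Gamma R\Delta$ implies $\Gamma^\Box\subseteq\Delta^\Box$, so $R$ is transitive. With \ax{5}, if $\Gamma R\Delta$ and $\Box\varphi\notin\Gamma$, then $\Box\neg\Box\varphi\in\Gamma$ and so $\Box\varphi\notin\Delta$. Thus $\Gamma R\Delta$ implies $\Delta^\Box\subseteq\Gamma^\Box$, and $R$ is Euclidean.
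\end{proof}

We can now prove the main result. Its case $\Sigma=\varnothing$ is Theorem~2 of \cite{FCP}.

\begin{theorem}\label{thm:main}
Let $\Lambda\in\{K,T,K4,K5,S4,S5\}$ and $\Sigma\cup\{\varphi\}\subseteq\Lan$. Then $\Sigma\vdash\varphi$ in $\Lambda+\mathrm{Ax}$ if and only if, in every $\Lambda$-complying model, $\varphi$ holds at each world at which all of $\Sigma$ holds.
\end{theorem}

\begin{proof}
The left-to-right direction follows from Proposition~\ref{prop:sound}. Conversely, if $\Sigma\nvdash\varphi$, then $\Sigma\cup\{\neg\varphi\}$ is consistent. By Lemma~\ref{lem:canonical} it is contained in the label of a world of a $\Lambda$-complying model. By Lemma~\ref{lem:truth}, that world satisfies $\Sigma$ and falsifies $\varphi$.
\end{proof}

Restricting the language gives Corollary~2 of \cite{FCP}.

\begin{corollary}
For each of the six logics $\Lambda$, the theorems of $\Lambda+\mathrm{Ax}$ in which no auxiliary modality $[a,i]$ occurs are exactly the formulas of that form that are valid over the $\Lambda$-complying models.
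\end{corollary}

To see what has been saved, consider a proof of the same theorem by reduction from the inside, already stripped of action models. It needs soundness, the canonical model and the truth lemma for static formulas. In addition, it must
\begin{enumerate}
\item derive the rules that provable equivalence is preserved by $\Box$ and by $[a,i]$;
\item show, by induction on a static $\psi$, that $[a,i]\psi$ is provably equivalent to a static formula;
\item show, by another induction, that every formula of $\Lan$ is provably equivalent to a static formula; and
\item use soundness to carry validity over to the static equivalent, and then carry its derivation back.
\end{enumerate}
Here these four steps are replaced by Lemma~\ref{lem:update}, which has no induction, and by the last paragraph of the proof of Lemma~\ref{lem:truth}. Of the three inductions on formulas, only the one that basic modal logic already requires is left. Each of \ax{For}, \ax{At}, \ax{Neg}, \ax{Con}, \ax{Box} and \ax{Nec} is invoked at just one place in the completeness argument, and neither \ax{Dist} nor soundness is invoked at all. Reduction does give something that the present argument does not, namely a static equivalent of each formula, but that is no part of the theorem.

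\section{Alternative forgetting operators}\label{sec:alt}

The argument does not depend on there being exactly two clauses. Let $a$ now range over the finite sequences $(D_1,\dots,D_n)$ of non-tautological clauses, and read $I$ as $\{0,\dots,n\}$ for such an $a$. Suppose we are given countably many operator symbols $O$, each with a finite set $A(O)$ of such sequences.

\begin{proposition}
Replace $\fw\pi$ by $[O]$ and $A(\pi)$ by $A(O)$ in Definitions~\ref{def:language} and~\ref{def:axioms}. Then Theorem~\ref{thm:main} holds for the resulting language and system, over the same six logics.
\end{proposition}

\begin{proof}
The proofs of Proposition~\ref{prop:sound}, Lemmas~\ref{lem:update}--\ref{lem:canonical} and Theorem~\ref{thm:main} use nothing about $I$ and $A(\pi)$ except that they are finite and that $0\in I$. They therefore apply unchanged.
\end{proof}

This covers two further operators of \cite{FCP}. For \emph{forgetting that} $\pi$, let $A(O)$ consist of the one-term sequences $(D)$ with $D\in\C(\pi)$. For \emph{strongly forgetting whether} $\pi$, evaluated at $(w,0)$, let it consist of one sequence that lists $\C(\pi)\cup\C(\neg\pi)$.

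\section{Conclusions}

This paper has reproved the soundness and completeness theorem of \cite{FCP} for uniform forgetting, with the same language, the same axioms and all six base logics. The proof rests on one observation: the axioms for $[a,i]$ say that a labelling of $\M$ induces a labelling of $\M^a$. Everything else is the usual canonical model argument.

The proof does not cover the \emph{dependent} forgetting of \cite{FCP}, in which the falsified clause may vary from world to world. That operator quantifies over functions on the model, so it is not given by a fixed finite set of updates, which is what axiom \ax{For} requires.

\end{document}
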